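# A proof without fixed points of the reduced basis error bound for PDE-constrained parametric optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give an elementary proof of the a posteriori bound on the optimal parameters stated by Manzoni and Pagani for reduced basis (RB) approximations of PDE-constrained parametric optimization problems. The bound applies to a $C^2$ cost functional of finitely many parameters, whose Hessian is invertible at the reduced solution and varies little on a ball around it. It asserts that this ball contains exactly one stationary point of the high-fidelity cost. The usual proof constructs a contraction. We obtain existence from a single minimization, that of the norm of the gradient divided by the distance to the boundary of the ball. The hypotheses and constants are unchanged, and the Hessian may be indefinite. We also show that the certified point is a local minimizer exactly when the Hessian at the reduced solution is positive definite.

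## 1 Introduction

Many optimal control and optimal design problems reduce to minimizing a function of a few parameters, each evaluation of which requires the solution of a PDE. RB methods make these evaluations inexpensive, but return the optimum of a surrogate. One then needs to know that a solution of the high-fidelity problem lies nearby, and how near.

Dihlmann and Haasdonk [7] gave such a certificate for evolution problems. Manzoni and Pagani [9, Theorem 5.4] stated one for elliptic problems, as the final error estimate of their adjoint-based framework. For its proof they introduce a Newton map with frozen Hessian and refer to the Brezzi–Rappaz–Raviart theory [4, 5], where the contraction principle provides a fixed point. More recently, Banholzer et al. [2] derived a related estimate for box-constrained problems under a second-order condition, and Berry, Ley and Silva [3] extended the abstract theory to nonsmooth maps.

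Zeros of a map can also be found without fixed points. One may minimize the residual, as in a textbook proof of the inverse function theorem [13, Theorem 2-11], apply a variational principle to it [8, Theorem 2], or use continuation [10, 1]. The first method loses a factor of two in the radius. The other two reach the required closed ball only after a further passage to the limit.

In this work:

1. we prove [9, Theorem 5.4], with its hypotheses and constants, from the Weierstrass theorem and elementary calculus. The proof uses no auxiliary self-map, iteration, fixed point theorem or variational principle, and no result of [9];
2. we make explicit that the theorem certifies a stationary point, which is what the argument in [9] produces, and we determine when that point is a local minimizer.

Two ideas are borrowed. Testing a minimality property of the residual along the Newton direction is the device of Ekeland [8], which is the closest earlier argument. Weighting by the distance to the boundary is classical in proofs of Bloch's theorem [6, Chapter XII] and in doubling arguments [12]. Our contribution is to combine them, so that one ordinary minimum gives the exact radius. We have not seen this combination elsewhere, although so elementary an argument may have been noticed before.

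Sect. 2 fixes the setting, and Sect. 3 deals with differentiability and with the notion of solution. Sect. 4 contains the proof and compares it with the known ones. Two examples are given in Sect. 5.

## 2 Problem setting

Let $X$ be a Hilbert space and $\mathcal P_{ad}\subseteq\mathcal P\subseteq\mathbb R^d$. As in [9], the state equation and the cost are defined by

$$
a(u,v;\mu)=\sum_{q=1}^{Q_a}\Theta^a_q(\mu)\,a_q(u,v),\qquad
f(v;\mu)=\sum_{q=1}^{Q_f}\Theta^f_q(\mu)\,f_q(v),
$$

$$
\tilde J(u,\mu)=\sum_{q=1}^{Q_g}\Theta^g_q(\mu)\Big(\tfrac12 s_q(u,u)+l_q(u)\Big)+c(\mu).
$$

The forms $a_q,s_q$ are bilinear, the forms $f_q,l_q$ are linear, and all are continuous. The term $c$ collects constants and any penalization of $\mu$. We assume that $a(\cdot,\cdot;\mu)$ is coercive for every $\mu\in\mathcal P$, and that $c$ and the functions $\Theta^a_q,\Theta^f_q,\Theta^g_q$ are of class $C^2$ on a neighbourhood of $\mathcal P$.

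Given a finite-dimensional space $X_h\subset X$, let $u_h(\mu)\in X_h$ solve $a(u_h(\mu),v;\mu)=f(v;\mu)$ for all $v\in X_h$. The high-fidelity problem is

$$
\min_{\mu\in\mathcal P_{ad}}J_h(\mu),\qquad J_h(\mu)=\tilde J(u_h(\mu),\mu). \tag{$\mu$-OP$_h$}
$$

Replacing $X_h$ by an RB space $X_n\subset X_h$ defines $u_n$ and $J_n$. The reduced optimization returns a point $\hat\mu_n\in\mathcal P$ such that, for some tolerance $\epsilon_J>0$,

$$
\|\nabla J_n(\hat\mu_n)\|\le\epsilon_J. \tag{1}
$$

Throughout, $\|\cdot\|$ denotes any norm on $\mathbb R^d$, and also a matrix norm satisfying $\|Mv\|\le\|M\|\,\|v\|$. The Euclidean and spectral norms are the usual choice. We write $\bar B_r(\mu)$ for the closed ball with center $\mu$ and radius $r$.

## 3 Differentiability and optimality conditions

**Proposition 3.1.** *Under the assumptions of Sect. 2, $J_h$ and $J_n$ are of class $C^2$ on a neighbourhood of $\mathcal P$.*

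*Proof.* In a basis of $X_h$, the state equation is a square linear system with $C^2$ entries. By coercivity its determinant does not vanish on $\mathcal P$, hence on a neighbourhood of $\mathcal P$. By Cramer's rule the coordinates of $u_h$ are $C^2$ there, and so is $J_h$. The same applies to $X_n$. □

We denote the gradient and the Hessian of $J_h$ by $G$ and $H$. In [9, Sect. 5.4] the high-fidelity solution is identified through the first-order condition

$$
G(\hat\mu_h)=0, \tag{2}
$$

and we do the same. The hypotheses of the theorem below do not imply that a minimizer lies near $\hat\mu_n$ (see Sect. 5.1). As in [9], constrained optima with nonzero gradient are outside its scope.

## 4 A posteriori error estimation

### 4.1 Optimal solution

The following is [9, Theorem 5.4]. We spell out two assumptions that are implicit there, since they are needed to define $\lambda$ and $L(2\lambda\epsilon)$: the Hessian is invertible at $\hat\mu_n$, and the ball lies in $\mathcal P$.

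**Theorem 4.1.** *In the setting of Sect. 2, let $\hat\mu_n$ satisfy (1) and let $H(\hat\mu_n)$ be invertible. Set*

$$
\lambda=\|H(\hat\mu_n)^{-1}\|,\qquad
\epsilon=\|\nabla J_h(\hat\mu_n)-\nabla J_n(\hat\mu_n)\|+\epsilon_J,
$$

$$
L(r)=\sup_{\mu\in\bar B_r(\hat\mu_n)}\|H(\hat\mu_n)-H(\mu)\|.
$$

*If $B=\bar B_{2\lambda\epsilon}(\hat\mu_n)$ is contained in $\mathcal P$ and*

$$
2\lambda L(2\lambda\epsilon)\le1, \tag{3}
$$

*then $B$ contains exactly one solution $\hat\mu_h$ of (2). In particular,*

$$
\|\hat\mu_h-\hat\mu_n\|\le2\lambda\epsilon .
$$

*Proof.* Put $m=1/(2\lambda)$, $r=2\lambda\epsilon$ and $A=H(\hat\mu_n)$. For all $\mu\in B$ and $v\in\mathbb R^d$, the hypotheses give

$$
\|G(\hat\mu_n)\|\le mr,\qquad \|Av\|\ge2m\|v\|,\qquad \|H(\mu)-A\|\le m, \tag{4}
$$

and therefore

$$
\|H(\mu)v\|\ge m\|v\|. \tag{5}
$$

*Existence.* Suppose that $G$ has no zero in $B$. Then the quotient

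$$
Q(\mu)=\frac{\|G(\mu)\|}{r-\|\mu-\hat\mu_n\|}
$$

is continuous inside $B$ and tends to $+\infty$ at the boundary. It thus attains a minimum value $q$, and $0<q\le Q(\hat\mu_n)\le m$.

Let $\nu$ be any minimizer. By (5) there is $v\neq0$ with $H(\nu)v=-G(\nu)$. As $t\downarrow0$,

$$
\begin{aligned}
(1-t)\|G(\nu)\|+o(t)=\|G(\nu+tv)\|
&\ge q\,\big(r-\|\nu-\hat\mu_n\|-t\|v\|\big)\\
&=\|G(\nu)\|-tq\|v\|.
\end{aligned}
$$

Comparing the terms of order $t$, we obtain

$$
\|H(\nu)v\|=\|G(\nu)\|\le q\|v\|. \tag{6}
$$

By (5) this forces $q=Q(\hat\mu_n)=m$. We may therefore take $\nu=\hat\mu_n$. Then (6) reads $\|Av\|\le m\|v\|$ with $v\ne0$, contrary to (4).

*Uniqueness.* If $\mu$ and $\mu+w$ are zeros of $G$ in $B$, then by (4)

$$
0=\Big\|Aw+\int_0^1\big(H(\mu+tw)-A\big)w\,dt\Big\|\ge 2m\|w\|-m\|w\|,
$$

so $w=0$. □

Geometrically, we raise a cone with base $B$ until it touches the graph of $\|G\|$ from below. Its slope is at most $m$, and at the contact point $\|G\|$ cannot decrease faster than the cone. Along the Newton direction, however, $\|G\|$ decreases at rate at least $m$ everywhere, and at rate at least $2m$ at the center.

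**Remark 4.1.** The reduced model enters only through the inequality $\|G(\hat\mu_n)\|\le\epsilon$. Hence $\nabla J_n(\hat\mu_n)$ may be replaced, both in (1) and in $\epsilon$, by an adjoint-based approximation of the gradient. Likewise, $\epsilon$ may be replaced by any computable upper bound, provided that the hypotheses are checked on the corresponding ball.

**Remark 4.2.** The existence argument needs only that $G$ be continuous on $B$ and differentiable inside it, that $\|G(\hat\mu_n)\|\le mr$, and that (5) hold inside $B$, strictly at the center for $v\neq0$. Existence under pointwise conditions of this kind is known [8, 10]. We claim only the shorter route to it.

### 4.2 Second-order optimality condition

The next result is not needed for Theorem 4.1, but explains what has been certified.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1:*

1. *if $H(\hat\mu_n)$ is positive definite, then $\hat\mu_h$ is a strict local minimizer of $J_h$, and its unique minimizer over $B$;*
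2. *otherwise, $\hat\mu_h$ does not minimize $J_h$ on any neighbourhood of $\hat\mu_h$ in $\mathbb R^d$.*

*Proof.* Fix $\mu\in B$. By (4), the symmetric matrices $A+s(H(\mu)-A)$, $0\le s\le1$, are all invertible. Since eigenvalues vary continuously, $H(\mu)$ and $A$ have the same number of negative eigenvalues.

In the first case $H$ is positive definite on $B$. Thus $J_h$ is strictly convex on $B$ and near $\hat\mu_h$, and the claim follows from (2). In the second case $H(\hat\mu_h)$ has a negative eigenvalue, which violates the second-order necessary condition. □

If moreover $B\subseteq\mathcal P_{ad}$, the first case yields an admissible local solution of ($\mu$-OP$_h$).

### 4.3 Comparison with earlier proofs

The simplest earlier proof known to us is the contraction argument [5, Section 2], to which [9] refers. It introduces $\Phi(\mu)=\mu-A^{-1}G(\mu)$ and shows by the mean value inequality that $\Phi$ is $\frac12$-Lipschitz. It then checks that $\Phi(B)\subseteq B$ and invokes Banach's theorem. On a compact ball, Banach's iteration can be traded for a minimization of $\|\Phi(\mu)-\mu\|$, but the map and both estimates remain. Our existence argument needs none of the three.

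The alternatives to contraction also require more work.

- **Minimizing $\|G\|$ itself**, as in [13], requires comparing the lower bound $mr-\epsilon$ on the sphere with the upper bound $\epsilon$ at the center. This works for $r>4\lambda\epsilon$, but not for $r=2\lambda\epsilon$.
- **Ekeland's argument** [8, Theorem 2] uses his variational principle and requires $\|G(\hat\mu_n)\|<mr$. The case of equality needs a further limit. Here the weight replaces the principle, and equality is settled by looking at the center.
- **Continuation** [10], in the form presented in [1, Theorem 2.1], constructs approximate zeros by a supremum argument and then extracts a limit by compactness.

The simplification is in the number of ingredients. If Banach's theorem is taken for granted, the contraction proof is about as short on the page as ours. It also extends to Banach spaces and provides an iteration. Our proof uses the finite dimension of the parameter space, which is part of the setting of Theorem 4.1.

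## 5 Examples

### 5.1 A certified point which is not a minimizer

Let $\varphi,\psi\in X_h$ be orthonormal in $X$. Take $X_n=\operatorname{span}\{\varphi\}$, $\mathcal P=\mathcal P_{ad}=[-1,1]$, $a(u,v;\mu)=(u,v)_X$, $\tilde J(u,\mu)=\frac12\|u\|_X^2$ and

$$
f(v;\mu)=\sqrt{1+\mu^2}\,(\varphi,v)_X+\sqrt{3-2\mu^2}\,(\psi,v)_X .
$$

Then $J_n(\mu)=\frac12(1+\mu^2)$ and $J_h(\mu)=2-\frac12\mu^2$. The point $\hat\mu_n=0$ is the exact reduced minimizer.

With $\epsilon_J=\frac14$ we have $\lambda=1$, $\epsilon=\frac14$ and $L(\frac12)=0$, so Theorem 4.1 applies on $B=[-\frac12,\frac12]$. The certified point $\hat\mu_h=0$ maximizes $J_h$, while the minimizers $\pm1$ lie outside $B$. The theorem would therefore be false if "solution" were read as "minimizer" instead of (2).

### 5.2 A case without contraction

The existence argument is not the contraction argument in disguise. Let $d=1$, $\hat\mu_n=0$ and $G(\mu)=\epsilon+\mu+K\mu^3$, with $\epsilon>0$ and $8K\epsilon^2>1$. Then $m=\frac12$ and $B=[-2\epsilon,2\epsilon]$.

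Condition (3) fails, and $\Phi(2\epsilon)=-\epsilon-8K\epsilon^3$ lies outside $B$, so $\Phi$ does not even map $B$ into itself. Nevertheless $H\ge1>m$, and by Remark 4.2 the existence argument applies unchanged.

## 6 Conclusions

We have proved the Manzoni–Pagani bound, under condition (3) and with the original radius $2\lambda\epsilon$, by minimizing one scalar quotient. Existence follows from one directional derivative at the minimizer, and uniqueness from one integration along a segment. The certified point is stationary for the high-fidelity cost. It is a local minimizer precisely when the high-fidelity Hessian at the reduced solution is positive definite. For estimates with active parameter constraints we refer to [2], and for the underlying optimality conditions to [11].
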